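# Identification of dynamic panel models with interactive effects at every factor configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel vector autoregressions of order $p$ with at most $r$ interactive effects, for large $N$ and fixed $T$. The available general results on global identification exclude a null set of factors and take their number as known. We give conditions on the innovation variances under which the autoregressive coefficients are identified at every factor configuration. For variance paths outside an explicit null set, $T\ge 4r+p+2$ suffices, and this bound is sharp. Among nonexplosive models, $T\ge 4r+p+1$ suffices if the true variances are constant. Also among nonexplosive models, a number of periods linear in $r$ suffices if the true roots are bounded inside the unit circle and the true variances lie within fixed positive bounds. Away from unit roots, and with the non-factor parameters in a compact set, identification is Lipschitz with a constant that does not depend on the factors. Under a fourth-moment bound, quasi-maximum likelihood is then $\sqrt N$-consistent uniformly over absent, weak and arbitrarily strong factors. Without a condition on the variances, no number of periods suffices.

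## 1 Introduction

Let a $k\times1$ vector of outcomes follow the dynamic panel model

$$y_{it}=A_1y_{i,t-1}+\dots+A_py_{i,t-p}+\delta_t+F_t\lambda_i+\varepsilon_{it},\qquad t=p+1,\dots,T. \tag{1}$$

We observe $y_{i1},\dots,y_{iT}$ for $i=1,\dots,N$. The parameter of interest is $A=(A_1,\dots,A_p)$. The vector $\delta_t$ is a time effect, $F_t$ is a $k\times r$ matrix of latent factors, and $\lambda_i$ contains the loadings. The innovation $\varepsilon_{it}$ has covariance matrix $D_t$.

Panel vector autoregressions of this kind go back to Holtz-Eakin, Newey and Rosen (1988). They cover dynamic regressions with predetermined regressors that have an autoregressive law, by stacking the current outcome with next period's regressors. Individual effects, individual trends and heterogeneous breaks are particular choices of $F_t$.

For $k=p=1$ and fixed $T$, Bai (2024) establishes local identification, and Hayakawa, Pesaran and Smith (2023) caution that global identification is not assured. Bai and Mones (2025) prove it for $T\ge2r+2$, provided that $r$ is known and the factors avoid a null set. This parallels the static theory of Anderson and Rubin (1956) and Bekker and ten Berge (1997). Bai and Mones (2026) extend generic identification to ARMA$(1,q)$ panels. They also point out that their inference after order selection need not be uniformly valid when a factor is weak. Hayakawa and Yamagata (2026) establish local identification with endogenous regressors.

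Genericity in the factors is a substantive restriction. Constants, trends and breaks are nongeneric. A model fitted with one factor too many is nongeneric as well, and a model with a weak factor is close to such a point. For large $T$, Moon and Weidner (2015) allow redundant factors, and Armstrong, Weidner and Zeleneev (2022) allow weak ones. This paper asks how many periods are needed to recover $A$ when $T$ is fixed and only an upper bound on the number of factors is known.

We show that $A$ is globally identified at **every** factor configuration in each of the following cases. The competing models may have arbitrary time-varying variances.

| True variances | Roots, true and competing | Periods |
|---|---|---|
| Outside an explicit null set | Unrestricted | $T\ge4r+p+2$ |
| Constant | Nonexplosive | $T\ge4r+p+1$ |
| $D_{t+\ell}\succ\rho^{\ell}D_t$, with $\rho$ the largest modulus of a true root | Nonexplosive | $T\ge(2r+1)(2p+\ell)+p$ |

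The null set in the first row involves no parameter other than the variances. The third row covers all stable models whose variances lie within given positive bounds, once $\ell$ is large enough in terms of $\rho$ and these bounds.

The results are quantitative. Exclude unit roots in the second row, and let the non-factor parameters range over a compact set. Then the error in $A$ is at most a constant times the relative error in the covariance matrix, whatever the factors. Under a fourth-moment bound, Gaussian quasi-maximum likelihood (QML) is therefore $\sqrt N$-consistent uniformly in the factors, with no need to select their number.

We also prove converses for all $k$, $p$ and $r$. The first bound is sharp for identification, and the second is sharp for the Lipschitz property. For fixed $p$, the third has the correct order in $r$ and $\ell$. For the scalar first-order model with nonexplosive roots and nondecreasing true variances, the exact identification threshold is $T\ge3r+2$.

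Our starting point is the treatment of a zero autoregressive coefficient in Bai and Mones (2025, Appendix A). There, two equivalent models are shown to differ by a tridiagonal matrix of rank at most $2r$. At other coefficients the competing variances can cancel entries of this matrix, and our main task is to control that cancellation.

Several other ingredients have precedents. With additive effects, constant variance growth is known to give differenced moment conditions a second solution (Alvarez and Arellano, 2022; Sentana, 2024). The $N^{-1/4}$ rate at a homoskedastic unit root is also known in that setting (Kruiniger, 2013; Bun and Kleibergen, 2022). Our counterexamples are related to root flipping (Lippi and Reichlin, 1994), and our first condition recalls identification through heteroskedasticity (Rigobon, 2003).

Section 2 sets up the problem. Section 3 proves the identification and estimation results. Section 4 gives the converses, and Section 5 concludes.

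## 2 Framework

### 2.1 The model in matrix notation

For a $k\times k$ power series $C(z)=\sum_{j\ge0}C_jz^j$, let $\mathcal T(C)$ be the $kT\times kT$ matrix whose $(t,s)$ block is $C_{t-s}$. Coefficients with negative index are always zero. The map $\mathcal T$ preserves products. Put

$$a(z)=I-\sum_{l=1}^pA_lz^l,\qquad \mathbf\Gamma=\mathcal T(a)^{-1},\qquad m=T-p\ge1.$$

The *roots* of the model are the zeros of $\det(z^pa(1/z))$, and $\rho(A)$ is their largest modulus. The model is *stable* if $\rho(A)<1$ and *nonexplosive* if $\rho(A)\le1$.

Stack the observations in $y_i\in\mathbb R^{kT}$. As in Bai (2024), we treat the initial observations in reduced form. Project the first $p$ blocks of $\mathcal T(a)y_i$ on $(1,\lambda_i)$, and let $D_0$ be the $kp\times kp$ covariance matrix of the residual. Together with (1), this gives $\mathcal T(a)y_i=\delta+\mathbf F\lambda_i+\varepsilon_i$. Under Assumption A1 below, $y_i$ has covariance matrix

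$$\mathbf\Sigma(\theta)=\mathbf V(\phi)+\mathbf P,\qquad \mathbf V(\phi)=\mathbf{\Gamma D\Gamma}',\qquad \mathbf P=\mathbf{\Gamma F\Psi F}'\mathbf\Gamma'. \tag{2}$$

Here $\mathbf D=\operatorname{diag}(D_0,D_{p+1},\dots,D_T)$, $\mathbf\Psi=\operatorname{Var}(\lambda_i)$, $\phi=(A,\mathbf D)$ and $\theta=(\phi,\mathbf P)$.

Let $\Phi$ be the set of all $\phi$ with $\mathbf D\succ0$. As the factors vary, $\mathbf P$ ranges over the whole set $\mathcal P_r$ of positive semidefinite matrices of rank at most $r$. We write $\mathbf H=\mathbf D^{-1}$ and $H_t=D_t^{-1}$. A tilde marks the objects of a competing model.

### 2.2 Identification at every factor configuration

The time effects leave the mean unrestricted, so we call $\theta$ and $\tilde\theta$ *equivalent* if $\mathbf\Sigma(\theta)=\mathbf\Sigma(\tilde\theta)$. Under normality, this means that they generate the same distributions. We ask when equivalence forces $\tilde A=A$ for all $\mathbf P,\tilde{\mathbf P}\in\mathcal P_r$. The same cannot be asked of $\mathbf D$, because a factor supported on one date is indistinguishable from innovation variance.

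To allow factors of any size, we measure the relative distance between positive definite matrices:

$$\operatorname{dist}(\mathbf\Sigma,\tilde{\mathbf\Sigma})=\min\{\eta\ge0:\ e^{-\eta}\mathbf\Sigma\preceq\tilde{\mathbf\Sigma}\preceq e^{\eta}\mathbf\Sigma\}.$$

This is a metric, and it is invariant under congruence. The separation of two models under the least favorable factors is

$$\Delta(\phi,\tilde\phi)=\inf_{\mathbf P,\tilde{\mathbf P}\in\mathcal P_r}\operatorname{dist}(\mathbf V+\mathbf P,\tilde{\mathbf V}+\tilde{\mathbf P}).$$

### 2.3 Assumptions, definitions, and useful results

**Assumption A1.** Second moments are finite and common across $i$. There are at most $r\ge1$ factors. The innovations $\varepsilon_{it}$, $t>p$, have mean zero and are uncorrelated with one another, with $\lambda_i$, and with $y_{i1},\dots,y_{ip}$. The matrix $\mathbf D$ is positive definite.

**Assumption A2.** The $y_i$ are i.i.d., and $\mathbb E\|\mathbf\Sigma^{-1/2}(y_i-\mathbb Ey_i)\|^4\le\kappa$.

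Assumption A1 is maintained throughout. Assumption A2 is used only for estimation. It holds with the same $\kappa$ for all factors if the standardized vector of loadings and errors has fourth moment at most $\kappa$.

**Definition 1.** The variances are *nonresonant* if $D_u^{-1}D_t$ and $D_{u+j}^{-1}D_{t+j}$ have no common eigenvalue whenever $1\le j\le p$ and $p<t<u\le T-j$.

For $k=p=1$, this says that the growth rates $D_{t+1}/D_t$ are distinct. In general it says that finitely many resultants are nonzero. These are rational functions of the variances, and none vanishes at $D_t=2^{t^2}I$. Nonresonant paths therefore form an open set of full measure.

The true parameter $\phi$ will satisfy one of three conditions.

**Condition V1.** The variances are nonresonant and $T\ge4r+p+2$.

**Condition V2.** $\rho(A)\le1$, $D_{p+1}=\dots=D_T$, and $T\ge4r+p+1$.

**Condition V3.** $\rho(A)\le1$ and, for some integer $\ell\ge1$, $T\ge(2r+1)(2p+\ell)+p$ and $D_{t+\ell}\succ\rho(A)^\ell D_t$ for $p<t\le T-\ell$.

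Under V1, every $\tilde\phi\in\Phi$ is called *admissible*. Under V2 and V3, $\tilde\phi$ is admissible if $\rho(\tilde A)\le1$.

**Remark 1.** If $\underline dI\preceq D_t\preceq\bar dI$ and $\rho(A)\le\bar\rho<1$, the variance inequality in V3 holds as soon as $\bar\rho^{\,\ell}<\underline d/\bar d$. For this class and the corresponding $T$, our results have no exceptional set in any parameter.

We use two lemmas, proved in Appendix B. Throughout, $\sigma_j$ denotes the $j$-th largest singular value.

**Lemma 1.** *Let $\mu_1\ge\dots\ge\mu_{kT}$ be the eigenvalues of $\mathbf V^{-1}\tilde{\mathbf V}$.*

*(i) There are $\mathbf P,\tilde{\mathbf P}\in\mathcal P_r$ with $\mathbf V+\mathbf P=\tilde{\mathbf V}+\tilde{\mathbf P}$ if and only if $\mathbf V^{-1}-\tilde{\mathbf V}^{-1}$ has at most $r$ positive and at most $r$ negative eigenvalues.*

*(ii) If $kT>2r$, then $\Delta(\phi,\tilde\phi)=\max_{r<j\le kT-r}|\log\mu_j|$.*

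**Lemma 2.** *Let $\mathbf Q_\nu$ be block upper triangular matrices with a fixed partition, square diagonal blocks and bounded off-diagonal blocks. Let $\mathbf Q^d_\nu$ be their block diagonal parts. If $\sigma_{q+1}(\mathbf Q_\nu)\to0$, then $\sigma_{q+1}(\mathbf Q_\nu^d)\to0$.*

## 3 Global identification

### 3.1 Overview of the proof

Lemma 1 removes the factors from the problem. What remains is a matrix of rank at most $2r$ that still contains the unknown competing variances. We show that these variances can be replaced by explicit values at the cost of another $2r$ in rank. This produces a triangular array of rank at most $4r$ that involves only $A$, $\tilde A$ and the true variances. Each of V1–V3 is incompatible with the properties of this array. Carrying out the argument along sequences gives the following two theorems together.

**Theorem 1.** *Let $\phi$ satisfy V1, V2 or V3, and let $\tilde\phi$ be admissible. If $\mathbf\Sigma(\phi,\mathbf P)=\mathbf\Sigma(\tilde\phi,\tilde{\mathbf P})$ for some $\mathbf P,\tilde{\mathbf P}\in\mathcal P_r$, then $\tilde A=A$.*

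**Theorem 2.** *Let $\mathcal K_0\subset\mathcal K\subset\Phi$ be compact. Suppose that each point of $\mathcal K_0$ satisfies V1, or V2 with $\rho(A)<1$, or V3, and that all points of $\mathcal K$ are admissible under that condition. Then there are a constant $c$ and a neighborhood $\mathcal N$ of $\mathcal K_0$ in $\mathcal K$ such that*

$$\|\tilde A-A\|\le c\,\operatorname{dist}\big(\mathbf\Sigma(\phi,\mathbf P),\mathbf\Sigma(\tilde\phi,\tilde{\mathbf P})\big) \tag{3}$$

*for all $\phi\in\mathcal N$, $\tilde\phi\in\mathcal K$ and $\mathbf P,\tilde{\mathbf P}\in\mathcal P_r$.*

### 3.2 Intermediate results

**Definition 2.** A sequence $(\phi_\nu,\tilde\phi_\nu)\to(\phi,\tilde\phi)$ in $\Phi\times\Phi$ is *degenerate* if $\tau_\nu=\|A_\nu-\tilde A_\nu\|>0$ and $\Delta(\phi_\nu,\tilde\phi_\nu)/\tau_\nu\to0$.

Fix a degenerate sequence and put $\tau=\lim\tau_\nu\ge0$. Along a subsequence, $(a_\nu-\tilde a_\nu)/\tau_\nu$ converges to a matrix polynomial $b\ne0$ of degree at most $p$. It satisfies $b(0)=0$ and $a=\tilde a+\tau b$. Define

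$$L(z)=b(z)\tilde a(z)^{-1}=\sum_{j\ge1}L_jz^j,\qquad G(z)=a(z)\tilde a(z)^{-1}=I+\tau L(z).$$

At least one of $L_1,\dots,L_p$ is nonzero. The next result, proved in Appendix A, is the main step.

**Proposition 1.** *Suppose that $m>4r$.*

*(i) The limit $L_\infty=\lim_{z\to\infty}L(z)$ is finite, $G_\infty=I+\tau L_\infty$ is invertible, and $H_tL_\infty$ is symmetric for some $t>p$. In particular,*

$$M(z)=\big(L(1/z)-L_\infty\big)G(1/z)^{-1}=\sum_{j\ge1}M_jz^j \tag{4}$$

*is a nonzero power series.*

*(ii) The array $\mathbf R$ with blocks*

$$R_{ts}=\mathbf 1\{s\le T\}\,L_{s-t}'H_s+H_tM_{s-t},\qquad p<t\le T,\quad p<s<\infty, \tag{5}$$

*has rank at most $4r$.*

*(iii) Among any $2r+1$ disjoint intervals in $\{p+1,\dots,T\}$ there is one, $\mathcal I$, such that $R_{ts}=0$ for all $t,s\in\mathcal I$.*

We will also use the following form of (4):

$$M(z)\,a(1/z)=b(1/z)-L_\infty\tilde a(1/z). \tag{6}$$

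### 3.3 Proof of Theorems 1 and 2

If Theorem 1 fails, the constant sequence $(\phi,\tilde\phi)$ is degenerate, with $\tau>0$. If Theorem 2 fails, there are $\phi_\nu,\tilde\phi_\nu\in\mathcal K$ with $\phi_\nu$ within $1/\nu$ of $\mathcal K_0$ and $\tau_\nu>\nu\Delta(\phi_\nu,\tilde\phi_\nu)$. Compactness then gives a degenerate sequence with $\phi\in\mathcal K_0$ and $\tilde\phi$ admissible. Each of V1–V3 implies $m>4r$, so Proposition 1 applies. It suffices to reach a contradiction in the following three cases.

**Case 1: V1 holds.** Let $j\le p$ and $j'$ be the indices of the first nonzero coefficients of $L$ and $M$. Block rows whose first nonzero blocks lie in distinct block columns each contribute at least one to the rank.

If $j'<j$, block row $t$ of $\mathbf R$ starts in column $t+j'$. If $j<j'$, it starts in column $t+j$ when $t+j\le T$, and in column $t+j'$ otherwise. Either way the $m$ starting columns are distinct, so $\operatorname{rank}\mathbf R\ge m>4r$. Hence $j=j'$.

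Now $R_{ts}=0$ for $s<t+j$, so at most $4r$ of the blocks $R_{t,t+j}$ are nonzero. Those with $t+j>T$ equal $H_tM_j\neq0$. Therefore at least $m-4r\ge2$ dates $t\le T-j$ satisfy

$$D_tL_j'D_{t+j}^{-1}=-M_j.$$

For two such dates $t<u$,

$$(D_u^{-1}D_t)\,L_j'=L_j'\,(D_{u+j}^{-1}D_{t+j}).$$

A homogeneous Sylvester equation has a nonzero solution only if its two coefficient matrices share an eigenvalue. Since $L_j\ne0$, this contradicts nonresonance.

**Case 2: V2 holds, and $\rho(A)<1$ or $\tau>0$.** Write $H_t=H$. We first show that

$$\Theta(z):=HL(z)+M(z)'H=0. \tag{7}$$

The argument adapts the idea behind Coburn's (1966) lemma on kernels of Toeplitz operators.

Identify a vector $(x_t)_{t=p+1}^T$ with the polynomial $x(z)=\sum_tx_tz^t$. Let $v$ be $Lx$ truncated at degree $T$, and put $\zeta=x+\tau v$. By (5), $x$ lies in the left kernel of $\mathbf R$ exactly when

$$Hv+M'Hx=0. \tag{8}$$

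Write $f^*(z)=f(1/z)'$. By (4) and (8), $v^*HG=-x^*H(L-L_\infty)$, which rearranges to

$$v^*H-x^*HL_\infty=-\zeta^*HL.$$

For two kernel vectors $x,\hat x$, it follows that

$$\chi_{x,\hat x}:=x^*H\hat v+v^*H\hat x+\tau v^*H\hat v-x^*HL_\infty\hat x=\zeta^*H(\hat v-L\hat x).$$

The middle expression is a Laurent polynomial. On the right, $\zeta^*$ contains no power of $z$ below $-T$, and $\hat v-L\hat x$ contains none below $T+1$. So $\chi_{x,\hat x}$ contains only positive powers. Because $H$ and $HL_\infty$ are symmetric, $\chi_{x,\hat x}(1/z)=\chi_{\hat x,x}(z)$, which also contains only positive powers. Hence $\chi_{x,\hat x}=0$. By (8), this says that $\zeta^*\Theta\hat x=0$.

The kernel has real dimension at least $km-4r>(k-1)m$. It therefore spans $\mathbb R(z)^k$ over the field of rational functions. Otherwise one coordinate of $x(z)$ would be determined by the other $k-1$, and the dimension would be at most $(k-1)m$. The vectors $\zeta=H^{-1}(I-\tau M')Hx$ also span $\mathbb R(z)^k$, since $M(0)=0$ makes $I-\tau M'$ invertible. This proves (7).

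The poles of $L$ lie in $|z|\ge1$, because $\rho(\tilde A)\le1$. By (6) and (7), they also lie in $|z|\le\rho(A)$. If $\rho(A)<1$, then $L$ has no poles.

If $\rho(A)=1$ and $\tau>0$, any pole lies on the unit circle. By (4), $I-\tau M(z)=G_\infty G(1/z)^{-1}$. By (7), $HG=(I-\tau M')H$. Thus $G^*HG=G_\infty'H$ is constant, and $G$ is bounded on the unit circle. So $L=(G-I)/\tau$ again has no poles.

A rational function without poles that is finite at infinity is constant. Hence $L=L(0)=0$, a contradiction.

**Case 3: V3 holds.** Proposition 1(iii) gives an interval $\mathcal I=\{u-p+1,\dots,u+p+\ell\}$ on which

$$D_tL_{s-t}'=-M_{s-t}D_s. \tag{9}$$

We use Hankel matrices, as in realization theory (Kailath, 1980). For $0\le h\le\ell$, and with block indices $1\le i,j\le p$, put

$$\mathbf L_h=(L'_{h+i+j-1}),\quad \mathbf M_h=(M_{h+i+j-1}),\quad \mathbf E=\operatorname{diag}(D_{u+1-i}),\quad \mathbf D_{(h)}=\operatorname{diag}(D_{u+h+j}).$$

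Then (9) gives

$$\mathbf E\mathbf L_h=-\mathbf M_h\mathbf D_{(h)}. \tag{10}$$

From $L\tilde a=b$ we have $L_n=\sum_lL_{n-l}\tilde A_l$ for $n>p$. From (6) we have $M_n=\sum_lM_{n+l}A_l$ for $n\ge1$. Therefore

$$\mathbf L_{h+1}=\tilde{\mathbf A}\mathbf L_h,\qquad \mathbf M_h=\mathbf M_{h+1}\mathbf A, \tag{11}$$

where $\tilde{\mathbf A}$ and $\mathbf A$ are block companion matrices whose eigenvalues are the roots of the competing and true models.

Let $q=\operatorname{rank}\mathbf L_0=\operatorname{rank}\mathbf M_0\ge1$. Consider the taller matrices $(L'_{i+j-1})$ and $(M_{i+j-1})$, with $i\le p+\ell$ and $j\le p$. They have the same rank, by (9) with $t=u+\ell+1-i$ and $s=u+\ell+j$. By (11), that rank is $q$. Each $\mathbf M_h$ consists of rows of the second tall matrix, and has rank at least $q$ because $\mathbf M_0=\mathbf M_h\mathbf A^h$. So all the $\mathbf M_h$ have the same row space.

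Let the rows of $\mathbf B$ be a basis of this space. Since $\mathbf M_0=\mathbf M_1\mathbf A$, we have $\mathbf{BA}=\mathbf A_*\mathbf B$ for an invertible $q\times q$ matrix $\mathbf A_*$ whose eigenvalues are eigenvalues of $\mathbf A$. Write $\mathbf M_\ell=\mathbf{EQB}$, with $\mathbf Q$ of full column rank, so that $\mathbf M_0=\mathbf{EQA}_*^\ell\mathbf B$. Put $\mathbf\Omega_h=\mathbf{BD}_{(h)}\mathbf B'\succ0$.

Substituting (10) into $\mathbf L_\ell=\tilde{\mathbf A}^\ell\mathbf L_0$ and multiplying on the right by $\mathbf B'$ gives

$$\tilde{\mathbf A}^\ell\mathbf Q=\mathbf Q\,\mathbf\Omega_\ell\mathbf\Omega_0^{-1}\mathbf A_*^{-\ell}.$$

The eigenvalues of $\mathbf\Omega_\ell\mathbf\Omega_0^{-1}\mathbf A_*^{-\ell}$ are thus eigenvalues of $\tilde{\mathbf A}^\ell$, and have modulus at most one. Hence

$$\det\mathbf\Omega_\ell\le\rho(A)^{\ell q}\det\mathbf\Omega_0.$$

But V3 gives $\mathbf\Omega_\ell\succ\rho(A)^\ell\mathbf\Omega_0$, a contradiction. ∎

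**Remark 2 (moving-average errors).** Consider a scalar ARMA$(p,q)$ panel on dates $1,\dots,T$, with polynomials $a$ and $\vartheta$. Let the presample values be uncorrelated with the sample innovations. They enter only the first $\max(p,q)$ equations, so

$$\mathbf\Sigma=\mathcal T(\vartheta/a)\mathbf D\mathcal T(\vartheta/a)'+\mathbf P,\qquad \operatorname{rank}\mathbf P\le r+\max(p,q).$$

Applying $\mathcal T(1/(\vartheta\tilde\vartheta))$ to two equivalent models turns them into autoregressions with polynomials $a\tilde\vartheta$ and $\tilde a\vartheta$. By Theorem 1, $\vartheta/a$ is identified at every factor configuration if V1 holds with $p+q$ lags and $r+\max(p,q)$ factors.

### 3.4 Estimation uniformly in the factors

Let $\mathbf S_N$ be the sample covariance matrix. Let $\hat\theta$ maximize

$$-\log\det\mathbf\Sigma(\tilde\theta)-\operatorname{tr}[\mathbf\Sigma(\tilde\theta)^{-1}\mathbf S_N]$$

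over $\mathcal K\times\mathcal P_r$. It is enough that $\hat\theta$ does at least as well as the true parameter.

**Theorem 3.** *Under Assumption A2 and the conditions of Theorem 2,*

$$\lim_{x\to\infty}\ \limsup_{N\to\infty}\ \sup\ \Pr\big(\sqrt N\|\hat A-A\|>x\big)=0.$$

*The supremum is over all $\phi\in\mathcal N$, all $\mathbf P\in\mathcal P_r$, and all distributions satisfying A2.*

*Proof.* Put $\eta_N=\operatorname{dist}(\mathbf S_N,\mathbf\Sigma(\theta))$. Applying Chebyshev's inequality to the standardized observations gives $\eta_N=O_p(N^{-1/2})$ uniformly.

Maximizing the criterion amounts to minimizing $\sum_j\psi(x_j)$, where $\psi(x)=e^x-1-x$ and the $x_j$ are the log eigenvalues of $\mathbf\Sigma(\tilde\theta)^{-1}\mathbf S_N$. We have $x^2/3\le\psi(x)\le x^2$ for $|x|\le1$, and $\psi(x)>1/3$ otherwise.

On the event $kT\eta_N^2\le1/3$, the loss at $\theta$ is at most $kT\eta_N^2$. The same then holds at $\hat\theta$, so $\operatorname{dist}(\mathbf S_N,\mathbf\Sigma(\hat\theta))\le\sqrt{3kT}\,\eta_N$. By (3) and the triangle inequality,

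$$\|\hat A-A\|\le c\,(1+\sqrt{3kT})\,\eta_N.\qquad∎$$

**Remark 3.** Collect the coefficients $\tilde A$ of all $\tilde\theta\in\mathcal K\times\mathcal P_r$ with $\operatorname{dist}(\mathbf S_N,\mathbf\Sigma(\tilde\theta))\le x/\sqrt N$. If $\phi\in\mathcal N$ and $\eta_N\le x/\sqrt N$, this set contains $A$ and has diameter at most $4cx/\sqrt N$. Under normality the law of $\eta_N$ is free of parameters, so $x$ can be chosen to guarantee coverage in finite samples with $N>kT$.

## 4 The first-order model and sharpness of the bounds

### 4.1 The exact threshold with nondecreasing variances

Let $k=p=1$, with $n$ dates. Write $\alpha$ and $\beta$ for the true and competing coefficients. Write $h_t$ and $\tilde h_t$ for the reciprocal variances, with $h_1=1/D_0$. Setting $x_0=0$, we have $x'\mathbf V^{-1}x=\sum_th_t(x_t-\alpha x_{t-1})^2$.

Suppose that $\alpha\beta>0$ and $\alpha\neq\beta$. Define $\gamma$, $g_t$ and $\xi_t$ by

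$$\gamma=1-\alpha/\beta,\qquad g_t=h_t-\alpha\beta h_{t+1},\qquad \tilde h_t=(\alpha/\beta)h_t+\gamma\xi_t,$$

with $h_{n+1}=0$. Expanding the squares gives

$$x'(\mathbf V^{-1}-\tilde{\mathbf V}^{-1})x=\gamma\,\mathcal Q(x),\qquad \mathcal Q(x)=\sum_{t=1}^ng_tx_t^2-\sum_{t=1}^n\xi_t(x_t-\beta x_{t-1})^2. \tag{12}$$

We *pair* dates $t-1$ and $t$ by choosing $\xi_{t-1}=0$ and $\xi_t=g_{t-1}g_t/(g_{t-1}+\beta^2g_t)$. Their terms in $\mathcal Q$ then add up to the single square

$$\frac{(g_{t-1}x_{t-1}+\beta g_tx_t)^2}{g_{t-1}+\beta^2g_t}. \tag{13}$$

Deleting final dates preserves equivalence and cannot increase $\Delta$. Counterexamples therefore need only be given for the longest panel in question.

**Theorem 4.** *Let $k=p=1$ and $D_2\le\dots\le D_T$, and restrict true and competing coefficients to $[-1,1]$. If $T\ge3r+2$, then $\alpha$ is identified at every factor configuration. If $T\le3r+1$ and $0<|\alpha|<1$, then $\alpha$ is unidentified at some factor configuration.*

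*Proof.* Suppose that two models with $\alpha\ne\beta$ are equivalent. The matrix $\mathbf V^{-1}-\tilde{\mathbf V}^{-1}$ is tridiagonal, with off-diagonal entries $\beta\tilde h_t-\alpha h_t$. Recall that a tridiagonal matrix with no zero next to the diagonal has nullity at most one. If $\alpha\beta\le0$, none of these entries vanishes, and Lemma 1 gives $T\le2r+1$.

Otherwise $0<\alpha\beta<1$, so $g_t>0$ for $t\ge2$. Split the matrix of $\mathcal Q$ into diagonal blocks, starting a new block at each $t\ge2$ with $\xi_t=0$. Each block has nullity at most one. On every block after the first, the vector $x_t=\beta^t$ gives $\mathcal Q>0$. By Lemma 1 there are thus at most $r+1$ blocks, and the rank is at most $2r$. Hence $T\le3r+1$.

Conversely, let $T=3r+1$. Take $\beta$ of the same sign as $\alpha$ with $|\alpha|<|\beta|\le1$, so that $\gamma>0$. On the first $r+1$ dates set $\xi_t=\xi$, the smallest value that makes their contribution to $\mathcal Q$ negative semidefinite. This contribution is singular, and $\xi>0$ because $g_2>0$. Pair the remaining $2r$ dates, which gives $r$ positive squares. All $\tilde h_t$ are positive, and Lemma 1(i) applies. ∎

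### 4.2 Sharpness in the general model

**Theorem 5.** *Let $k,p,r,\ell\ge1$.*

*(i) If $T\le4r+p+1$, there are equivalent stable models with $\tilde A\ne A$ and nonresonant true variances. For $k=p=1$, the true $\phi$ can be any point of a nonempty open set.*

*(ii) If $T\le r\ell+p$, there are equivalent stable models with $\tilde A\ne A$ and $D_{t+\ell}=D_t$ for $p<t\le T-\ell$.*

*(iii) If $T\le4r+p$, there is a point $\phi$ with $A=0$ and constant variances, and a convergent sequence of stable $\tilde\phi_\nu$, such that $0<\|\tilde A_\nu-A\|\to0$ and*

$$\Delta(\phi,\tilde\phi_\nu)=O(\|\tilde A_\nu-A\|^2).$$

*(iv) For every $T$, such a sequence also exists at a point $\phi$ with constant variances and $\rho(A)=1$.*

*Proof.* It suffices to give scalar first-order examples on $n=m+1$ dates. To embed one, place it in the first coordinate on dates $p,\dots,T$. Let all other entries of $y_i$ be independent noise with the same variances in both models. This is allowed because $D_0$ is unrestricted.

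(i) Let $n=4r+2$ and $0<\alpha<\beta<1$. For $t<n$, the ratios $g_t/h_t$ can be any numbers below one. Choose $g_2=0$, choose $g_t/h_t$ small and negative for $3\le t\le2r+2$, and choose $g_t>0$ otherwise. Set $\xi_1=g_1$ and $\xi_2=0$, and pair the dates $(3,4),\dots,(n-1,n)$.

By (13), $\mathcal Q$ is a sum of $r$ negative and $r$ positive squares. In the negative pairs $|\xi_t|<|g_t|$, so every $\tilde h_t$ is positive. Lemma 1(i) gives equivalence.

The only equality imposed on the true parameters is $g_2=0$. It survives any small change in $(\alpha,h)$ if we reset $\beta=h_2/(\alpha h_3)$. The construction thus works on an open set. We may therefore choose these variances, and those of the added coordinates, to be nonresonant.

(ii) Let $n=r\ell+1$, $0<\alpha<\beta<1$ and $h_1=1$. Put $h_{t+1}=1$ if $\ell$ divides $t-1$, and $h_{t+1}=h_t/(\alpha\beta)$ otherwise. The path is $\ell$-periodic from date 2. We have $g_t>0$ if $\ell$ divides $t-1$, and $g_t=0$ otherwise. With $\xi_1=g_1$ and all other $\xi_t=0$, the form $\mathcal Q$ is a sum of $r$ positive squares.

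(iii) Let $n=4r+1$, $\alpha=0$ and $\mathbf V=I$. Put $\tilde h_t=1$ at odd dates, $\tilde h_t=2$ at $r$ even dates, and $\tilde h_t=1/2$ at the other $r$. At $\beta=0$, the middle $2r+1$ eigenvalues of $\tilde{\mathbf V}^{-1}$ equal one, and their eigenspace consists of the vectors supported on odd dates. On that space $x'\tilde{\mathbf V}^{-1}x=(1+O(\beta^2))\|x\|^2$, so the first-order perturbation in $\beta$ vanishes. These eigenvalues are therefore $1+O(\beta^2)$, and Lemma 1(ii) gives $\Delta=O(\beta^2)$.

(iv) Take any $n>2r$, with $\alpha=1$, $h_t=1$, $\xi_t=0$ and $\beta\uparrow1$. By (12),

$$\mathbf V^{-1}-\tilde{\mathbf V}^{-1}=(1-1/\beta)\operatorname{diag}(1-\beta,\dots,1-\beta,1).$$

Up to a term of rank one, this is $O((1-\beta)^2)$. Lemma 1(ii) gives $\Delta=O((1-\beta)^2)$. ∎

Part (i) shows that the bound in V1 cannot be lowered. Part (ii) shows that V3 needs of order $r\ell$ periods. Taking $\ell=T$ in (ii) shows that no panel length gives identification everywhere without a condition on the variances.

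Parts (iii) and (iv) show that Theorem 2 needs both the length and the stability required under V2. Their statistical consequence follows from the usual two-point argument. Gaussian samples from two models at a small distance $\eta$ have Kullback–Leibler divergence $O(N\eta^2)$. In (iii) and (iv), this stays bounded when $\|\tilde A-A\|$ is of order $N^{-1/4}$. No estimator can then have error $o_p(N^{-1/4})$ along both sequences of models.

## 5 Concluding remarks

The dynamics of a short panel can be recovered with no information on the factors beyond a bound on their number. For almost every variance path, $4r+p+2$ periods give global identification and, under compactness and a moment bound, uniform $\sqrt N$-consistency of QML. With one period fewer, identification can fail.

Two questions about thresholds remain open. With constant variances, $4r+p+1$ is exact for the Lipschitz bound. Theorem 4 shows that plain identification can need fewer periods, and we have determined that threshold only for $k=p=1$. We also do not know the best dependence on $p$ in V3.

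Finally, Theorem 3 gives a rate and not a limit distribution. The confidence set in Remark 3 does not require one.

## References

Alvarez, J. and Arellano, M. (2022). Robust likelihood estimation of dynamic panel data models. *Journal of Econometrics*, 226, 21–61.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2024). Likelihood approach to dynamic panel models with interactive effects. *Journal of Econometrics*, 240, 105636.

Bai, J. and Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.

Bai, J. and Mones, P. (2026). Likelihood and order selection for ARMA dynamics in panel models with interactive effects. arXiv:2612.32262.

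Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications*, 264, 255–263.

Bun, M. J. G. and Kleibergen, F. (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. *Econometric Theory*, 38. arXiv:2105.08346.

Coburn, L. A. (1966). Weyl's theorem for nonnormal operators. *Michigan Mathematical Journal*, 13, 285–288.

Hayakawa, K., Pesaran, M. H. and Smith, L. V. (2023). Short T dynamic panel data models with individual, time and interactive effects. *Journal of Applied Econometrics*, 38, 940–967.

Hayakawa, K. and Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

Holtz-Eakin, D., Newey, W. and Rosen, H. S. (1988). Estimating vector autoregressions with panel data. *Econometrica*, 56, 1371–1395.

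Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. *Journal of Econometrics*, 173, 175–188.

Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics*, 63, 307–325.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83, 1543–1579.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 777–792.

Sentana, E. (2024). Finite underidentification. *Journal of Econometrics*, 240, 105692.

## Appendix A. Proof of Proposition 1

*Step 1: remove the factors.* With $G_\nu=a_\nu\tilde a_\nu^{-1}$, put

$$\mathbf O_\nu=\tilde{\mathbf\Gamma}_\nu'(\mathbf V_\nu^{-1}-\tilde{\mathbf V}_\nu^{-1})\tilde{\mathbf\Gamma}_\nu=\mathcal T(G_\nu)'\mathbf H_\nu\mathcal T(G_\nu)-\tilde{\mathbf H}_\nu.$$

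The eigenvalues of $\tilde{\mathbf D}_\nu^{1/2}\mathbf O_\nu\tilde{\mathbf D}_\nu^{1/2}$ are the numbers $\mu_j-1$ of Lemma 1. By that lemma and degeneracy, all but at most $2r$ of them are $o(\tau_\nu)$. Also $\mathbf O_\nu/\tau_\nu=\mathbf Z+\mathbf X_\nu+o(1)$, where

$$\mathbf Z=\mathcal T(L)'\mathbf H\mathcal T(G)+\mathbf H\mathcal T(L),\qquad \mathbf X_\nu=(\mathbf H_\nu-\tilde{\mathbf H}_\nu)/\tau_\nu.$$

Therefore

$$\sigma_{2r+1}(\mathbf Z+\mathbf X_\nu)\to0. \tag{14}$$

The matrices $\mathbf X_\nu$ are symmetric and block diagonal, but they may be unbounded.

*Step 2: make the problem triangular.* There are $k\times k$ polynomials $W,C$ of degree at most $p$ such that

$$L(1/z)W(z)=C(z),\qquad \det W\not\equiv0,\qquad \ker W_0\cap\ker C_0=\{0\}.$$

To construct them, start from $W=z^p\tilde a(1/z)$ and $C=z^pb(1/z)$. If $W_0$ and $C_0$ have a common null vector, change the column basis so that the first column of both vanishes at zero, and divide that column by $z$. This lowers $\deg\det W$, so the procedure terminates.

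Put $U=W+\tau C=G(1/z)W$. For $s>p$, let $\mathbf w_s$, $\mathbf c_s$ and $\mathbf u_s$ be the $kT\times k$ matrices whose $t$-th blocks are $W_{s-t}$, $C_{s-t}$ and $U_{s-t}$.

Thus $\mathbf w_s$ lists the coefficients of $z,\dots,z^T$ in $z^sW(1/z)$, which contains only positive powers. On such lists, $\mathcal T(L)$ acts as multiplication by $L(z)$. Hence $\mathcal T(L)\mathbf w_s=\mathbf c_s$ and $\mathcal T(G)\mathbf w_s=\mathbf u_s$.

Let $\mathbf X$ have the block diagonal pattern of $\mathbf D$. For $p<t\le T$, the $t$-th block of $(\mathbf Z+\mathbf X)\mathbf w_s$ is

$$J_{ts}(\mathbf X)=\sum_{v=t+1}^TL_{v-t}'H_vU_{s-v}+H_tC_{s-t}+X_tW_{s-t}. \tag{15}$$

The square matrix $\mathbf J(\mathbf X)=(J_{ts}(\mathbf X))_{p<t,s\le T}$ is block upper triangular, with diagonal blocks $H_tC_0+X_tW_0$.

*Step 3: $W_0$ is invertible.* By (14), $\sigma_{2r+1}(\mathbf X_\nu)$ is bounded. Take a blockwise singular value decomposition of $\mathbf X_\nu$ and set the $2r$ largest singular values to zero. The resulting matrices are bounded and block diagonal. By (14), any limit point $\mathbf X$ satisfies $\operatorname{rank}(\mathbf Z+\mathbf X)\le4r$.

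So $\operatorname{rank}\mathbf J(\mathbf X)\le4r<m$, and one of its $m$ diagonal blocks vanishes. This gives $\ker W_0\subset\ker C_0$, so $W_0$ is invertible. Hence $L_\infty=C_0W_0^{-1}$ is finite.

*Step 4: remove the competing variances.* Let $\mathbf X^\circ$ have blocks $X_t^\circ=-H_tL_\infty$ for $t>p$, and initial block zero. The diagonal blocks of $\mathbf J(\mathbf X^\circ)$ vanish. Put

$$\mathbf Y_\nu=\operatorname{diag}(X_{\nu t}-X_t^\circ)_{t>p},\qquad \mathbf W=(W_{s-t})_{p<t,s\le T},\qquad \mathbf K=\mathbf J(\mathbf X^\circ)\mathbf W^{-1}.$$

The matrix $\mathbf K$ is fixed and strictly block upper triangular. By (15), $\mathbf J(\mathbf X_\nu)\mathbf W^{-1}=\mathbf Y_\nu+\mathbf K$. So (14) and Lemma 2 give

$$\sigma_{2r+1}(\mathbf Y_\nu+\mathbf K)\to0,\qquad \sigma_{2r+1}(\mathbf Y_\nu)\to0. \tag{16}$$

Since $m>2r$, there is a date $t$ such that $X_{\nu t}\to-H_tL_\infty$ along a subsequence. Thus $H_tL_\infty$ is symmetric. Moreover,

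$$\tilde H_t=\lim(H_{\nu t}-\tau_\nu X_{\nu t})=H_tG_\infty,$$

so $G_\infty$ is invertible. It follows that (4) defines a power series with $M(0)=0$. It is nonzero because $L$ is not constant. This proves (i).

*Step 5: the rank bound.* The last $m$ block rows of $\mathbf Z+\mathbf X^\circ$ equal those of $\mathbf Z+\mathbf X_\nu$ minus $(0,\mathbf Y_\nu)$. Their $(4r+1)$-th singular value is therefore at most

$$\sigma_{2r+1}(\mathbf Z+\mathbf X_\nu)+\sigma_{2r+1}(\mathbf Y_\nu)\to0.$$

These rows do not depend on $\nu$, so they have rank at most $4r$. The same holds for the array $(J_{ts}(\mathbf X^\circ))$ over all $s>p$.

By (4), $MU=C-L_\infty W$. Hence (15) becomes

$$J_{ts}(\mathbf X^\circ)=\sum_{v=p+1}^sR_{tv}U_{s-v}. \tag{17}$$

Since $U_0=G_\infty W_0$ is invertible, the two arrays have the same column space. This proves (ii).

*Step 6: the intervals.* Apply Lemma 2 to $\mathbf Y_\nu+\mathbf K$, using a partition of the dates into intervals that includes the $2r+1$ given ones. By (16), the diagonal block of one given interval $\mathcal I$ tends to zero along a subsequence. Since $\mathbf Y_\nu$ and $\mathbf K$ occupy disjoint positions, $\mathbf K_{\mathcal{II}}=0$.

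By (17), the part of $\mathbf R$ with $s\le T$ equals $\mathbf{KWU}^{-1}$, where $\mathbf U=(U_{s-t})_{p<t,s\le T}$. All three factors are block upper triangular, so $\mathbf R_{\mathcal{II}}=0$. This proves (iii). ∎

## Appendix B. Additional results

**Proof of Lemma 1.** Both statements are invariant under congruence. We may therefore take $\mathbf V=I$ and $\tilde{\mathbf V}=\operatorname{diag}(\mu_j)$.

(i) A symmetric matrix is a difference of two elements of $\mathcal P_r$ exactly when it has at most $r$ eigenvalues of each sign. The eigenvalues of $\tilde{\mathbf V}-\mathbf V$ and of $\mathbf V^{-1}-\tilde{\mathbf V}^{-1}$ both have the signs of $\mu_j-1$.

(ii) Suppose that $\operatorname{dist}(\mathbf V+\mathbf P,\tilde{\mathbf V}+\tilde{\mathbf P})=\eta$. On $\ker\mathbf P$, which has codimension at most $r$, we have $x'\tilde{\mathbf V}x\le e^\eta x'x$. The Courant–Fischer theorem gives $\mu_{r+1}\le e^\eta$. Using $\ker\tilde{\mathbf P}$ in the same way gives $\mu_{kT-r}\ge e^{-\eta}$. So $\Delta$ is at least the stated maximum.

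The maximum is attained by diagonal matrices. Give $\mathbf P$ the entries $(\mu_j-1)_+$ in the first $r$ positions, give $\tilde{\mathbf P}$ the entries $(1-\mu_j)_+$ in the last $r$ positions, and set all other entries to zero. ∎

**Proof of Lemma 2.** Multiply on the left and right by block diagonal orthogonal matrices so that every diagonal block becomes diagonal. The matrices are then upper triangular, with bounded off-diagonal entries.

Suppose that $q+1$ diagonal entries stay away from zero along a subsequence. By back substitution, the corresponding principal submatrix has a bounded inverse. Then $\sigma_{q+1}(\mathbf Q_\nu)$ stays away from zero, a contradiction. ∎
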